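# How Much Must a Learner Forget to Track the Best Disjunction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Warmuth made WINNOW track a shifting disjunction by putting a floor under its weights. The floor destroys information: an update of WINNOW can be undone, whereas an update of their algorithm can merge exponentially many weight vectors. We ask how much information *any* tracking algorithm must destroy, and we answer the question up to constant factors.

Suppose there are $n$ attributes, $Z$ shifts and $A$ attribute errors. For learners that have $F\ge c_0n\log n$ bits of memory and erase at most $b$ bits per update, the optimal mistake bound is

$$\Theta\left(A+Z\log n+\min\left\{\frac{nZ^2}{F},\ Z\sqrt{\frac{n}{b+1}}\right\}\right).$$

In the long run, a learner that erases nothing therefore makes $\Theta(\sqrt n)$ mistakes per shift, and $\Theta(n/\log^2 n)$ erased bits per update are necessary and sufficient for $O(\log n)$ mistakes per shift. The upper bound is attained by an efficient deterministic algorithm. The lower bound is unconditional and allows randomization.

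**Keywords:** on-line learning, concept drift, WINNOW, reversible computation, amortized analysis

## 1. Introduction

Littlestone's (1988) algorithm WINNOW learns a disjunction of $k$ out of $n$ attributes with $O(k\log n)$ mistakes. Auer and Warmuth (1998) extended it to targets that change over time. Their algorithm SWIN makes $O(A+Z\log n)$ mistakes when $Z$ literals are added or removed and the examples contain $A$ attribute errors. It owes this ability to a floor below which no weight may fall. In their experiment, WINNOW without the floor paid about twice as much for each shift as for the previous one. They concluded that tracking needs some such mechanism.

In this paper we ask what the mechanism has to accomplish. We show that it has to dispose of information at a definite rate, and we determine that rate.

### 1.1. Forgetting as a resource

Given the weights of WINNOW just after an update, and the example that caused the update, one can recover the previous weights. The same holds for the Perceptron algorithm and all other quasi-additive algorithms (Grove, Littlestone, & Schuurmans, 2001). It fails for SWIN. A demotion sends the two lowest values of a weight to the same value, so a single update can merge $2^{n-1}$ weight vectors.

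We say that a learner *erases at most $b$ bits per update* if the new state and the example leave at most $2^b$ possibilities for the state before an update. This is logical irreversibility in the sense of Landauer (1961). WINNOW has $b=0$, and SWIN has $b\approx n$.

A learner with unlimited memory never has to erase, since it can archive its old states. So we also count the bits of memory, $F$. We place no restriction on the form of the hypotheses or the updates.

### 1.2. The trade-off

Our main result is the formula in the abstract. It has the following consequences.

- **Tracking is possible without erasing.** A learner with $b=0$ and $O(n\log n)$ bits of memory can track forever, at $O(\sqrt n)$ mistakes per shift. No finite amount of memory improves this long-run rate.
- **Fast tracking requires erasing almost as much as SWIN does.** On noise-free sequences, $O(Z\log n)$ mistakes are attainable exactly when $b+1=\Omega(n/\log^2n)$ or $F=\Omega(nZ/\log n)$. In particular, the erasure of SWIN can be reduced by a factor of order $\log^2n$, and in the long run by no more.
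- **No link function can replace the floor.** Every quasi-additive algorithm can be forced to make $\Omega(Z^2/\log n)$ mistakes when $Z\le\sqrt n$. A suitable one makes $O(A+Z^2\log n)$.

The square root arises as follows. A learner that cannot yet identify the relevant attribute must record a little about every attribute of each example. If it erases $b$ bits per update, it can sustain about $b/n$ bits per attribute. This moves the distribution of its state by about $\sqrt{b/n}$ in total variation, so it needs about $\sqrt{n/b}$ examples to notice a shift.

To match this on adversarial sequences, our algorithm places a nearly reversible counter in front of each weight of SWIN. It then uses its own predictions to keep these counters away from the places where they lose information.

### 1.3. Related work

Known tracking algorithms use weight floors (Littlestone & Warmuth, 1994; Auer & Warmuth, 1998), weight sharing or projections (Herbster & Warmuth, 1998, 2001), or shrinking (Cavallanti, Cesa-Bianchi, & Gentile, 2007). We know of no earlier bounds on how much a learner must erase in order to track.

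The closest lower bounds are those of Jacobsen and Cutkosky (2022) for one-dimensional on-line linear optimization. They show that algorithms which output an odd monotone function of the gradient sum cannot attain optimal dynamic regret. Our bound is for mistakes, and it needs no assumption on what the state represents or how it is used.

Work on experts with bounded memory, such as Srinivas, Woodruff, Xu, and Zhou (2022) and Braverman, Garg, Wang, Woodruff, and Zhou (2026), concerns sublinear memory. In our range SWIN fits into memory, so memory alone is no obstacle.

Several ingredients come from elsewhere. Nayak (1999) bounded the size of quantum automata by showing that the entropy of the state grows on random input, and our lower bound starts from the classical form of his argument. Still, Sivak, Bell, and Crooks (2012) relate dissipation to the nonpredictive information that a system keeps about its input. That slower processes dissipate less is familiar in thermodynamics (Salamon & Berry, 1983). Saving a history to make a computation reversible is due to Bennett (1973). The soft boundary of our counters was suggested by the rounding scheme of Kindler, O'Donnell, Rao, and Wigderson (2008).

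### 1.4. Organization of the paper

Section 2 defines the model, Section 3 describes the algorithm, and Section 4 states the results. The upper bounds are proved in Section 5 and the lower bounds in Section 6. Section 7 lists what remains open.

## 2. Notation

We write $\log$ for $\log_2$ and assume $n\ge2$. In trial $t$ the learner sees $\mathbf x_t\in\{0,1\}^n$, predicts a bit, and receives the label $y_t\in\{0,1\}$.

A *schedule* is a sequence of monotone disjunctions $\mathbf u_t\in\{0,1\}^n$. Its *shift size* is $\sum_t\|\mathbf u_t-\mathbf u_{t-1}\|_1$, where $\mathbf u_0=\mathbf 0$. A negative example has $\mathbf u_t\cdot\mathbf x_t$ attribute errors. A positive example has one if $\mathbf u_t\cdot\mathbf x_t=0$, and none otherwise.

For integers $Z\ge1$ and $A\ge0$, let $\mathcal S(Z,A,n)$ be the set of example sequences with at most $A$ attribute errors under some schedule of shift size at most $Z$. The number of mistakes of learner $L$ on sequence $S$ is $M(L,S)$.

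A *learner* has a set of states $Q$, an initial state, and an update map $\delta_\xi:Q\to Q$ for each example $\xi=(\mathbf x,y)$. In state $q$ it predicts 1 with some probability $p(q,\mathbf x)$. For integers $F\ge1$ and $b\ge0$, it is an *$(F,b)$-learner* if $|Q|\le2^F$ and

$$|\{q\ne q':\delta_\xi(q)=q'\}|\le2^b\qquad\text{for all }\xi\text{ and }q'.$$

Leaving the state unchanged is thus free. We study

$$\mathrm{opt}(F,b,Z,A,n)=\inf_{(F,b)\text{-learners }L}\ \ \sup_{S\in\mathcal S(Z,A,n)}\mathbf EM(L,S).$$

Entropy $H$ and mutual information $I$ are measured in bits. For distributions, $\|\cdot\|$ denotes total variation distance.

## 3. The Algorithm

Algorithm FWIN ("Filtered WINNOW") is shown in Table 1. It keeps a weight and a *filter* for each attribute. A filter is an up-down counter with a clock, and a weight is promoted only when its filter overflows.

**The filter.** Fix an integer $m\ge5$ and put $W=64^m$ and $D=8\sqrt W$. The *rank* of a clock value $\tau\in\{0,\dots,W-1\}$ is the least $l\in\{0,\dots,m\}$ such that $W/8^l$ divides $\tau$. If there is none, the rank is $m+1$. Let

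$$s_l=D/2^l\quad(0\le l\le m),\qquad s_{m+1}=1.$$

The states of a filter are the integer pairs $\omega=(\theta,\tau)$ with $|\theta|\le2D-s_{\mathrm{rank}(\tau)}$. A *step* with sign $\sigma=\pm1$ produces the state $\omega^\sigma$ as follows.

1. Add 1 to $\tau$ modulo $W$, and add $\sigma$ to $\theta$. The rank $l$ of the new clock value is the rank of the step.
2. If now $|\theta|>2D-s_l$, move $\theta$ by $s_l$ towards zero.

We call the move in part 2 a *push*. A push of rank $m+1$ is an *overflow*. A push preserves the sign of $\theta$, because $s_l\le D$. It yields a legal state, because $|\theta|\le2D$ after part 1.

The *cost* $c(\omega,\sigma)$ of a step of rank $l$ is $6l+1$ if it contains a push and $64^{-l}$ otherwise. This will bound the number of bits needed to undo the step.

Let $V(\omega)$ be the expected total cost of the next $W-\tau$ steps from $\omega=(\theta,\tau)$ when the signs are independent and fair. Define

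$$g(\omega)=V(\omega)+\frac{2\tau}{W},\qquad \Delta^\sigma(\omega)=c(\omega,\sigma)+g(\omega^\sigma)-g(\omega).$$

These are rational numbers, and dynamic programming computes them in time polynomial in $W$.

*Table 1. Algorithm FWIN.*

> **Parameter:** an integer $m\ge5$.
>
> **Initialization:** For each $i$, set $h_i=0$ and let $\omega_i$ be a filter state that minimizes $g$.
>
> **Prediction:** Put $w_i=2^{h_i}/(4n)$ and $v_i=\Delta^+(\omega_i)$. Predict 1 if $\mathbf w\cdot\mathbf x\ge1$ or $\mathbf v\cdot\mathbf x\ge8n/W$. Otherwise predict 0.
>
> **Update:** After a mistake, apply one of the following rules to every $i$ with $x_i=1$.
>
> 1. *Promotion* ($y=1$): step filter $i$ with sign $+1$. If it overflows, add 1 to $h_i$.
> 2. *Weight demotion* ($y=0$ and $\mathbf w\cdot\mathbf x\ge1$): set $h_i=\max\{h_i-1,0\}$.
> 3. *Filter demotion* ($y=0$ and $\mathbf w\cdot\mathbf x<1$): step filter $i$ with sign $-1$.

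**Records.** Each update produces one flag for every $i$ with $x_i=1$. Under rules 1 and 3, the flag says whether filter $i$ was pushed, and it has the rank of that step. Under rule 2, the flag says whether $h_i$ decreased, and it has rank $m+1$.

Consider the product distribution in which a flag of rank $l$ is set with probability $2^{-6l-1}$. We encode the flags with the Shannon–Fano–Elias code for this distribution. That code is prefix-free, is efficiently computable here, and spends at most $2-\log\pi$ bits on an outcome of probability $\pi$ (Cover & Thomas, 1991).

The *record* of an update is one bit that tells whether rule 2 was used, followed by the codeword. Since $-\log(1-\epsilon)\le2\epsilon$ for $0\le\epsilon\le1/2$, its length is at most 3, plus $6l+1$ for each set flag of rank $l$, plus $64^{-l}$ for each unset flag of rank $l$.

The example, the new state and the first bit of the record determine the code. Once the flags are decoded, they determine the old state.

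**Bounded memory.** We turn FWIN into an $(F,b)$-learner by adding a stack, initially empty, and a counter $j$ modulo $J$, initially 0. Put

$$r=\min\{b+1,n\},\qquad\rho=n(6m+7)+4,\qquad J=\lceil2\rho/r\rceil,$$

and assume $F\ge6\rho$. The learner has two modes.

- It is in *normal mode* if $j=0$ and the stack holds at most $F/2$ bits. It then runs FWIN. After an update it puts the record on the stack, so that it can be read from the top, and then puts a 0 on the stack.
- Otherwise it is in *clearing mode*. FWIN is suspended, and the learner predicts the top bit of the stack. After a mistake it removes $r$ bits and increments $j$. If $j$ returns to 0, it puts a 1 on the stack.

A mistake in clearing mode reveals the top bit, which must have been $1-y$. This is how even a learner with $b=0$ can shorten its stack.

## 4. Results

We first give the bounds for an arbitrary value of the parameter.

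THEOREM 1 (GENERAL BOUND) *Let $m\ge5$, $W=64^m$, and*

$$\bar P=2A+Z\left(72\sqrt W+2\log(8n)\right).$$

*On every $S\in\mathcal S(Z,A,n)$, FWIN makes at most $6\bar P$ mistakes, and its records have total length at most $18(1+n/W)\bar P$.*

Tuning $W$ gives a bound that no learner can improve by more than a constant factor.

THEOREM 2 (OPTIMAL TRADE-OFF) *There is an absolute constant $c_0$ such that, whenever $F\ge c_0n\log n$,*

$$\mathrm{opt}(F,b,Z,A,n)=\Theta\left(A+Z\log n+\min\left\{\frac{nZ^2}{F},\ Z\sqrt{\frac n{b+1}}\right\}\right).$$

*The implied constants are absolute. The upper bound is attained by a deterministic learner whose time per trial is polynomial in $n$ and $\log F$.*

In the long run, neither $Z$ nor $A$ needs to be known.

COROLLARY 1 *For every $n$ and $b$ there is a single deterministic $(O(n\log n),b)$-learner that makes*

$$O\left(A+Z\log n+Z\sqrt{n/(b+1)}\right)$$

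*mistakes on $\mathcal S(Z,A,n)$, for all $Z$ and $A$. For every fixed $F$, this order is optimal among $(F,b)$-learners once $Z$ is large enough.*

Call a learner *sum-based* if its state is a vector in $\mathbb Z^{n+1}$, initially zero, and each update adds $\lambda\cdot(1,\mathbf x)$ for an integer $\lambda$ with $|\lambda|\le n$. The rules for predicting and for choosing $\lambda$ are arbitrary, and may be randomized and depend on the trial number. Quasi-additive algorithms with a fixed learning rate are sum-based, with $\lambda\in\{-1,0,1\}$.

THEOREM 3 (SUM-BASED LEARNERS) *If $Z\le\sqrt n$, every sum-based learner makes $\Omega(Z^2/\log n)$ expected mistakes on some sequence in $\mathcal S(Z,0,n)$. For every $Z$, some sum-based learner makes at most $4A+50Z^2\ln(2n+2)$ mistakes on $\mathcal S(Z,A,n)$.*

## 5. Amortized Analysis

We first show that a filter is cheap when its signs are random. We then show that the predictions of FWIN keep the filters nearly as cheap on every sequence.

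Start a filter in any state with clock value 0, and apply independent fair signs $\sigma_1,\dots,\sigma_W$. Let $\theta_t$ be the counter after step $t$. Fix a step $t$ of rank $l\ge1$, and let $t_0<t$ be the last preceding multiple of $W/8^{l-1}$. The clock at time $t_0$ has rank at most $l-1$, so $|\theta_{t_0}|\le2D-s_{l-1}$.

Suppose that step $t$ pushes downward. Let $t_1$ be the last time in $[t_0,t-1]$ with $\theta_{t_1}\le2D-s_{l-1}$. The counter is positive at all times strictly between $t_1$ and $t$, so any push at those times is downward. Hence

$$\sigma_{t_1+1}+\dots+\sigma_t\ \ge\ \theta_{t-1}+\sigma_t-\theta_{t_1}\ >\ s_{l-1}-s_l\ \ge\ D/2^l.$$

By Hoeffding's (1963) maximal inequality, the partial sums of $N$ fair signs reach $a>0$ with probability at most $e^{-a^2/(2N)}$. We apply this to $\sigma_t,\sigma_{t-1},\dots,\sigma_{t_0+1}$ and treat upward pushes symmetrically. Step $t$ therefore pushes with probability at most

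$$2\exp\left(-\frac{D^2}{4^l}\cdot\frac{8^{l-1}}{2W}\right)=2\exp(-2^{l+2}).$$

Among the $W$ steps, one has rank 0 and costs 1. At most $8^l$ have rank $l\le m$, and at most $64^m$ have rank $m+1$. So the expected total cost is at most

$$1+\sum_{l\ge1}8^{-l}+\frac1{64}+\sum_{l\ge1}64^l(6l+1)\cdot2e^{-2^{l+2}}\ \le\ 1+\frac17+\frac1{64}+\frac13\ <\ 2.$$

Thus $g\le2$ at every state with clock value 0.

Now average $\Delta^\sigma(\omega)$ over a fair sign $\sigma$. If $\tau<W-1$, then $V(\omega)=\mathbf E[c(\omega,\sigma)+V(\omega^\sigma)]$, and the average is $2/W$. If $\tau=W-1$, then $V(\omega)=\mathbf Ec(\omega,\sigma)$ and $g(\omega^\sigma)\le2$, so the average is at most $2-2(W-1)/W=2/W$. This proves the following lemma.

LEMMA 1 *Every filter state $\omega$ satisfies $\Delta^+(\omega)+\Delta^-(\omega)\le4/W$.*

Next, run FWIN on an arbitrary sequence. Let $P$, $N_1$ and $N_2$ count the promotions, weight demotions and filter demotions. Let $C$ be the total cost of all filter steps.

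The total weight $\sum_iw_i$ starts at its minimum, $1/4$. A promotion raises it by at most $\mathbf w\cdot\mathbf x<1$. In a weight demotion, the attributes with $h_i=0$ contribute at most $1/4$ to $\mathbf w\cdot\mathbf x\ge1$, so the total weight falls by at least $3/8$. Therefore $N_1\le8P/3$.

For the filters, we use the potential

$$\Phi=(\text{cost so far})+\sum_i\bigl(g(\omega_i)-\min g\bigr).$$

It starts at 0 and ends at a value of at least $C$. A promotion changes it by $\mathbf v\cdot\mathbf x<8n/W$, and a weight demotion leaves it unchanged. A filter demotion occurs only when $\mathbf v\cdot\mathbf x\ge8n/W$. By Lemma 1 it changes $\Phi$ by

$$\sum_ix_i\Delta^-(\omega_i)\le\frac{4n}W-\mathbf v\cdot\mathbf x\le-\frac{4n}W.$$

Summing gives $0\le C\le(8P-4N_2)\,n/W$, and we obtain the next lemma.

LEMMA 2 *On every sequence, $N_1\le8P/3$, $N_2\le2P$, and $C\le8nP/W$.*

It remains to show that the pushes cannot hold back a relevant attribute for long. Fix an attribute $i$ and a maximal interval of trials in which it belongs to the target. Suppose that in this interval its filter makes $t^+$ up-steps and $t^-$ down-steps, and that $f$ of the up-steps overflow.

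Among $N$ consecutive steps, at most $N8^l/W+1$ have rank $l\le m$. The pushes of these ranks therefore have total size at most

$$\sum_{l=0}^m\frac D{2^l}\left(\frac{N8^l}W+1\right)\le\frac{32}3\,2^{-m}N+2D\le\frac N3+2D.$$

An overflow lowers the counter only on an up-step, and then by 1. The net change of the counter is at most $4D$. Hence

$$t^+-t^-\le6D+f+\frac{t^++t^-}{3},\qquad\text{that is,}\qquad t^+\le2t^-+9D+\tfrac32f.$$

Only weights below 1 are ever doubled, so $0\le h_i\le\log(8n)$. Thus $f\le\log(8n)+d$, where $d$ counts the weight demotions in the interval with $x_i=1$. Let $a$ be the number of negative examples in the interval with $x_i=1$. Then $t^-+d\le a$, and so

$$t^+\le2a+72\sqrt W+\tfrac32\log(8n).$$

Over all attributes there are at most $Z$ such intervals. Their values of $a$ add up to the number of attribute errors on negative examples. Every promotion either steps the filter of a relevant attribute or occurs on a positive example with an attribute error. Summing over the intervals gives our last lemma on FWIN.

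LEMMA 3 *If $S\in\mathcal S(Z,A,n)$, then $P\le\bar P$.*

**Proof of Theorem 1.** By Lemma 2, the number of mistakes is $M=P+N_1+N_2\le6P$.

The flags of rules 1 and 3 contribute at most $C$ to the records. Each set flag of rule 2 contributes $6m+7$. It can be matched to a distinct earlier increment of the same $h_i$, and the overflow that caused this increment also cost $6m+7$. So these flags contribute at most $C$ as well. The unset flags of rule 2 contribute at most $N_1n/(64W)$. The total length is therefore at most

$$3M+2C+\frac{N_1n}{64W}\le18\left(1+\frac nW\right)P.$$

Lemma 3 completes the proof. □

### 5.1. Proofs for specific choices of the parameters

**Proof of the upper bound in Theorem 2.** We use the learner with a stack from Section 3, and take its states to be the reachable configurations.

*The stack.* A normal update adds at most $\rho$ bits. A clearing phase therefore begins at a height in $(F/2,F/2+\rho]$. It removes $Jr\in[2\rho,3\rho]$ bits and adds one. So the stack never underflows, and each completed phase ends in normal mode.

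*Erasure.* Fix an example and a state reached by an update on it. A normal update leaves $j=0$ and a 0 on top of the stack, and a clearing update never does. The new state thus reveals the mode of the update.

In normal mode, the record can be read from the stack, and it determines the old state. In clearing mode, the old state is determined by the $r$ removed bits, of which the top one is $1-y$. In either case there are at most $2^{r-1}\le2^b$ possibilities.

*Mistakes in clearing mode.* FWIN runs on a subsequence of $S$, which also lies in $\mathcal S(Z,A,n)$. By Theorem 1, the number $\Lambda$ of bits added in normal mode, including the 0 after each record, satisfies

$$\Lambda\le24(1+n/W)\bar P.\tag{1}$$

Let $M'$ count the mistakes in clearing mode. Comparing the bits removed with the bits added gives $rM'\le\Lambda+M'/J$. Since $J\ge2$,

$$M'\le2\Lambda/r.\tag{2}$$

Moreover, $M'=0$ unless $\Lambda>F/2$.

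*Tuning.* Put $X=A+Z\log n+nZ^2/F$. Let $m\ge5$ be least such that

$$W\ge\min\{n/r,\ \gamma nX/F\},$$

where $\gamma\ge1$ is a constant fixed below. Since $Z\sqrt{nX/F}\le X$, there is an absolute constant $c_1\ge1$, independent of $\gamma$, with

$$\bar P\le c_1\min\left\{A+Z\log n+Z\sqrt{n/r},\ \sqrt\gamma\,X\right\}.\tag{3}$$

Take $\gamma=(96c_1)^2$. There are two cases.

- If $W\ge n/r$, then (1) and (2) give $M'\le96\bar P$.
- Otherwise $W\ge\gamma nX/F$, and (1) and (3) give $\Lambda\le24\bar P+F/4$. If $M'>0$, then $F/4<\Lambda/2$. This implies $\Lambda\le48\bar P$, and again $M'\le96\bar P$.

The learner thus makes at most $102\bar P$ mistakes, which is of the claimed order by (3). When $r=n$, the term $Z\sqrt{n/r}$ is absorbed by $Z\log n$.

*Memory and time.* We have $W=O(n)$ and $m=O(\log n)$. Hence $\rho=O(n\log n)$, and there are at most $2^{F/2+O(n\log n)}$ configurations. For $c_0$ large enough, this is at most $2^F$, and $F\ge6\rho$ holds. Because $W=O(n)$, the predictions and updates take polynomial time. □

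**Proof of Corollary 1.** Take $F=\lceil c_0n\log n\rceil$ and the least $m\ge5$ with $W\ge n/r$. These choices do not depend on $Z$ or $A$, and the first case above applies. Optimality follows from the lower bound in Theorem 2 once $Z\ge F$. □

**Proof of the upper bound in Theorem 3.** We use a form of Balanced WINNOW (see Grove et al., 2001) with the hyperbolic cosine potential of Spencer (1977).

Let $x_0=1$ and $\eta=1/(5Z)$. In state $\mathbf z$, predict 1 exactly when $\sum_{i=0}^nx_i\sinh(\eta z_i)>0$. After a mistake, add $(2y-1)(1,\mathbf x)$ to $\mathbf z$.

A mistake implies $(2y-1)\sum_ix_i\sinh(\eta z_i)\le0$. By the addition formula for $\cosh$, the update multiplies $\sum_i\cosh(\eta z_i)$ by at most $\cosh\eta\le e^{\eta^2/2}$. Throughout a run with $M$ mistakes we therefore have

$$|z_i|\le B:=\frac{\ln(2n+2)}{\eta}+\frac{\eta M}{2}.$$

While an attribute is relevant, its increments exceed its decrements by at most $2B$, and each decrement is due to an attribute error. So the number $P$ of mistakes on positive examples is at most $A+2ZB$. At the end $z_0=2P-M$, which gives

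$$M\le2P+B\le2A+5ZB=2A+25Z^2\ln(2n+2)+M/2.\qquad\square$$

## 6. Lower Bounds

The hard sequences are free of noise, and each target is a single literal. They are drawn at random, without regard to the learner's predictions.

THEOREM 4 *Let $n\ge17$, $K=\lceil Z/2\rceil$, and*

$$R=\left\lfloor\min\left\{\frac{(n-1)K}{16F},\ \frac14\sqrt{\frac{n-1}{b+1}}\right\}\right\rfloor.$$

*For every $(F,b)$-learner $L$ there is a sequence $S\in\mathcal S(Z,0,n)$ of length $KR$ with $\mathbf EM(L,S)\ge KR/8$.*

Let $\mu_i$ be the uniform distribution on examples with $x_i=y$. For $j\ne i$, let $\mu_{ij}=\mu_{ji}$ be the uniform distribution on examples with $x_i=x_j=y$.

Fix a distribution $\pi$ on states. Let $\pi_t^i$ be the distribution of the state after the learner, started from $\pi$, has seen $t$ independent examples from $\mu_i$. Define $\pi_t^{ij}$ in the same way. We show that the state depends little on $i$ unless its entropy grows.

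LEMMA 4 *Let $\Gamma=H\bigl(\frac1n\sum_i\pi_R^i\bigr)-H(\pi)$. Then $\Gamma+(b+1)R\ge0$. For a uniformly random pair $i\ne j$ and every $t\le R$,*

$$\mathbf E\,\|\pi_t^i-\pi_t^j\|\le\sqrt{\frac{2R\,(\Gamma+(b+1)R)}{n-1}}.$$

**Proof.** Fix $i$ and $t\ge1$. Let $q\sim\pi_{t-1}^i$ and $\xi\sim\mu_i$ be independent, and put $q'=\delta_\xi(q)$. Given $\xi$ and $q'$, there are at most $2^b+1\le2^{b+1}$ possibilities for $q$. Hence

$$H(q)=H(q\mid\xi)\le H(q'\mid\xi)+b+1,$$

and so

$$I(\xi;q')\le H(\pi_t^i)-H(\pi_{t-1}^i)+b+1.\tag{4}$$

For $j\ne i$, let $\chi_j$ indicate that $x_j=y$ in $\xi$. These are independent fair bits, so

$$\sum_{j\ne i}I(\chi_j;q')\le I(\xi;q').\tag{5}$$

Let $\epsilon_t(i,j)$ be the distance between $\pi_t^i$ and the distribution of $q'$ given $\chi_j=1$. Conditioning on $\chi_j=0$ gives the same distance, because $\chi_j$ is fair. Pinsker's inequality therefore yields $I(\chi_j;q')\ge2\epsilon_t(i,j)^2$.

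We combine this with (4) and (5), sum over $t$, and average over $i$. By the concavity of entropy,

$$\mathbf E\sum_{t=1}^R\epsilon_t(i,j)^2\le\frac{\Gamma+(b+1)R}{2(n-1)}.\tag{6}$$

Conditioning $\mu_i$ on $\chi_j=1$ gives $\mu_{ij}$. So the distribution of $q'$ given $\chi_j=1$ is obtained by applying one example from $\mu_{ij}$ to $\pi_{t-1}^i$. Applying the same random map to two distributions does not increase their distance, and thus

$$\|\pi_t^{ij}-\pi_t^i\|\le\|\pi_{t-1}^{ij}-\pi_{t-1}^i\|+\epsilon_t(i,j).$$

Since $\pi_t^{ij}=\pi_t^{ji}$, it follows that

$$\|\pi_t^i-\pi_t^j\|\le\sum_{u=1}^R\bigl(\epsilon_u(i,j)+\epsilon_u(j,i)\bigr).$$

The Cauchy–Schwarz inequality and (6) finish the proof. □

**Proof of Theorem 4.** The sequence consists of $K$ rounds. In each round we choose $i$ uniformly and independently, and present $R$ independent examples from $\mu_i$. These examples agree with the literal $x_i$, so the shift size is at most $2K-1\le Z$.

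For a state $q$ and uniformly random $\mathbf x$, put

$$\phi_i(q)=\bigl|\mathbf E_{\mathbf x}[(2p(q,\mathbf x)-1)(2x_i-1)]\bigr|\in[0,1].$$

In state $q$, the learner errs on an example from $\mu_i$ with probability at least $(1-\phi_i(q))/2$. The functions $2x_i-1$ are orthonormal, so $\sum_i\phi_i(q)^2\le1$. For any fixed $j$ and $q$, the average of $\phi_i(q)$ over $i\ne j$ is therefore at most $1/\sqrt{n-1}\le1/4$.

Consider one round, and let $\pi$ be the distribution of the state at its start. This state is independent of the round's target. For every $j\ne i$,

$$\mathbf E_{q\sim\pi_t^i}\,\phi_i(q)\le\mathbf E_{q\sim\pi_t^j}\,\phi_i(q)+\|\pi_t^i-\pi_t^j\|.$$

We average over $i\ne j$ and apply Lemma 4. Each trial of the round is then a mistake with probability at least

$$\frac12\left(\frac34-\sqrt{\frac{2R\,(\Gamma+(b+1)R)}{n-1}}\right).$$

Here $\Gamma$ is the increase in the entropy of the state during the round. These increases telescope, so their sum over all rounds is at most $F$. By Jensen's inequality, the average of the square root over the rounds is at most

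$$\sqrt{\frac{2RF}{K(n-1)}+\frac{2(b+1)R^2}{n-1}}\le\sqrt{\frac18+\frac18}=\frac12.$$

The expected number of mistakes is thus at least $KR/8$, and some sequence attains this value. □

*Remark.* The proof uses $F$ only as a bound on the logarithm of the number of states reachable in $KR$ trials. It allows the predictions and updates to depend on the trial number. It also allows randomized updates, provided the bounds $F$ and $b$ hold for each value of the random bits: fix these bits, apply the argument, and average.

**Proof of the lower bound in Theorem 2.** Auer and Warmuth (1998, Theorem 8 and the remark after it) show that every randomized learner makes at least

$$A+\tfrac12\lceil Z/2\rceil\lfloor\log n\rfloor\tag{7}$$

expected mistakes on some sequence in $\mathcal S(Z,A,n)$. For $n\le16$ this already has the required order.

For $n\ge17$, Theorem 4 supplies the term $\min\{nZ^2/F,\ Z\sqrt{n/(b+1)}\}$ up to a constant factor. Rounding $R$ down loses $O(Z)$, which (7) absorbs. The larger of the two bounds proves the claim. □

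**Proof of the lower bound in Theorem 3.** Within $n$ trials, a sum-based learner reaches at most $(2n^2+1)^{n+1}$ states. Given the example, each state has at most $2n$ predecessors other than itself.

For $Z\le\sqrt n$ we have $KR\le n$. By the remark, the lower bound of Theorem 2 therefore applies with $F=O(n\log n)$ and $b=O(\log n)$. It gives

$$\Omega\left(\min\left\{Z^2/\log n,\ Z\sqrt{n/\log n}\right\}\right)=\Omega(Z^2/\log n).\qquad\square$$

## 7. Conclusion

We determined how the mistake bound for tracking a disjunction depends on how much the learner stores and erases. The result gives a precise form to the experimental conclusion of Auer and Warmuth. A learner with fixed memory that keeps pace with SWIN must, like SWIN, erase a nearly linear number of bits in some updates. A learner that accepts more mistakes per shift can erase quadratically less.

Our constants are large, and we do not propose FWIN for practical use. In particular, we have not matched the factor 1 in front of $A$ that randomized SWIN attains. The amount of erasure needed for that factor remains open, as does the trade-off for fewer than $c_0n\log n$ bits of memory.
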